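# All Limiting Relative Intervals of FIFO and LRU on Connected Access Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Under relative interval analysis, an access graph assigns to FIFO and LRU an interval $[-\alpha,\beta]$. Here $\alpha$ is the largest rate at which FIFO can save faults compared with LRU, and $\beta$ is the largest rate at which LRU can save faults compared with FIFO. We determine which pairs $(\alpha,\beta)$ occur on connected graphs with $N>k$ vertices, in the limit as the cache size $k$ grows. They form the trapezoid $\frac14\le\beta\le\frac12$, $\frac12-\beta\le\alpha\le2\beta$. If $N/k$ also tends to infinity, exactly the points with $\max\{\alpha,\beta\}\ge\frac12$ remain. For trees with $k+1$ vertices and diameter at least four, we find $\beta$ exactly and $\alpha$ up to $O(1/k)$. When $k$ is part of the input, it is NP-hard to decide which algorithm has the better performance on a given graph.

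## 1 Introduction

In the paging problem, requests for pages are served from a cache with room for $k$ pages. A request for a page outside the cache is a *fault*. The page must then be fetched, and if the cache is full, another page must be evicted. LRU evicts the page whose latest request is oldest, and FIFO evicts the page that was fetched earliest.

Competitive analysis gives both algorithms the ratio $k$ [10]. To model locality of reference, Borodin, Irani, Raghavan, and Schieber [3] required the request sequence to be a walk in an *access graph*. They showed that LRU has the optimal competitive ratio on trees, and that this ratio is governed by the number of leaves in subtrees with $k+1$ vertices. Chrobak and Noga [6] proved that the competitive ratio of LRU is at most that of FIFO on every access graph. The two algorithms have also been separated by bounding the number of distinct pages in a window [1], and by relative worst order analysis on paths and cycles [4].

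Relative interval analysis, due to Dorrigiv, López-Ortiz, and Munro [7], runs two algorithms on the same sequence and records the range of their difference in faults per request. We write this range for FIFO minus LRU as $[-\alpha,\beta]$. Boyar, Gupta, and Larsen [5] combined the measure with access graphs. Up to terms of order $1/k$, they found that $(\alpha,\beta)$ is

- $(0,\frac12)$ for paths,
- $(\frac12,\frac14)$ for stars, and
- $(1,\frac12)$ for complete graphs and for the cycle on $k+1$ vertices.

Thus, the measure favors LRU on some graphs and FIFO on others.

In this paper, we ask which intervals an access graph can produce at all. In the last two examples, FIFO's advantage is about twice LRU's, although the graphs are very different. We show that this is extremal: $\alpha\le2\beta$ on every connected graph with more than $k$ vertices, for every $k\ge2$. More generally, as $k$ grows, the possible pairs fill exactly the trapezoid

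$$\mathcal T=\left\{(x,y)\;\middle|\;\tfrac14\le y\le\tfrac12,\ \ \tfrac12-y\le x\le 2y\right\}.$$

Three of its corners are the pairs above. The fourth, $(\frac14,\frac14)$, belongs to the star with every edge subdivided once.

Memory is usually much larger than the cache, so we also consider graphs whose number of vertices $N$ is much larger than $k$. The set of limiting pairs then shrinks to exactly

$$\mathcal T_\infty=\left\{(x,y)\in\mathcal T\;\middle|\;\max\{x,y\}\ge\tfrac12\right\},$$

which is a triangle with a line segment attached. Table 1 lists the bounds.

**Table 1: Summary of Results**

| Access graph | Result | Th. |
|---|---|---|
| Tree, $N=k+1$, diameter at least 4 | $\alpha=\frac{\ell_1}{2k}+O(\frac1k)$ and $\beta=\frac{k+1-\ell_2}{2(k+\ell_1-\ell_2)}$ | 1 |
| Connected, $N>k$ | $\frac14\le\beta\le\frac12$ and $\frac12-\beta-O(\frac1k)\le\alpha\le2\beta$; all of $\mathcal T$ is approached | 2 |
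| Connected, $N\ge2k$ | $\max\{\alpha,\beta\}\ge\frac12-O(\frac kN+k^{-1/3})$; all of $\mathcal T_\infty$ is approached | 3 |
| Connected, $N=k+1$, $k$ in the input | Deciding whether $\alpha>\beta$ is NP-hard | 4 |

*Here $\ell_1$ is the number of leaves, and $\ell_2$ is the number of leaves of the tree obtained by deleting them.*

The result for trees locates the change of verdict between the path and the star. On the trees of Theorem 1, LRU has the better performance if at most half of the vertices are leaves. For large $k$, FIFO has the better performance once the fraction of leaves exceeds $(\sqrt5-1)/2$ by a constant. Between these values, the verdict also depends on $\ell_2$.

## 2 Preliminaries

Throughout, $k\ge2$, and access graphs are finite, undirected, and connected, with $N>k$ vertices. A sequence *respects* $G$ if consecutive requests are equal or adjacent in $G$. Caches start empty, and $\mathcal A(I)$ is the number of faults of algorithm $\mathcal A$ on the sequence $I$.

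**Definition 1** ([5, 7]). With maxima taken over the sequences of length $n$ respecting $G$, let

$$\alpha(G)=\limsup_{n\to\infty}\max_I\frac{\mathrm{LRU}(I)-\mathrm{FIFO}(I)}n,\qquad \beta(G)=\limsup_{n\to\infty}\max_I\frac{\mathrm{FIFO}(I)-\mathrm{LRU}(I)}n .$$

The *relative interval* is $\mathcal I^G(\mathrm{FIFO},\mathrm{LRU})=[-\alpha(G),\beta(G)]$. LRU has *better performance* if $\beta(G)>\alpha(G)$, and FIFO has better performance if $\alpha(G)>\beta(G)$.

Both quantities are nonnegative, and neither decreases when vertices or edges are added. An immediately repeated request affects neither algorithm. In proofs of upper bounds, we therefore assume that $I$ has no such requests.

For a given $I$, we write $F=\mathrm{FIFO}(I)$ and $L=\mathrm{LRU}(I)$. We let $F(B)$ and $L(B)$ count the faults on a page or set of pages $B$, and $n(v)$ the requests to $v$. The symbols $\lesssim$ and $\gtrsim$ hide an additive constant that may depend on $G$ and $k$, but not on $I$. Constants hidden by $O(\cdot)$ are absolute.

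A *tour* is a closed walk visiting all vertices, and its length is its number of steps. When it is used as a request sequence, the final return is omitted, so that it can be repeated. An *Euler tour* of a tree traverses every edge exactly twice.

We use three standard properties; see [2].

- **(P1)** LRU faults on a previously requested page exactly if at least $k$ other distinct pages have been requested since its last request. Its cache consists of the pages in a suffix of the sequence, and so it is connected in $G$.
- **(P2)** FIFO evicts the page fetched at its $j$th fault at its $(j+k)$th fault. Hence, any $k+1$ consecutive faults are on distinct pages. If exactly $k+1$ pages are used, FIFO faults on them cyclically in the order of their first requests, each time at the earliest opportunity.
- **(P3)** On a contiguous subsequence with $k+m$ distinct pages, any algorithm faults at least $m$ times after the first request.

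The *$k$-phases* of $I$ are obtained by repeatedly removing a longest prefix with at most $k$ distinct pages. LRU faults at most once per page in each phase. By (P3), FIFO faults at least $b-1$ times on a sequence with $b$ phases.

The first lemma is a page-by-page version of a counting argument from [5].

**Lemma 1.** For every page $v$, we have $n(v)+L(v)\ge2F(v)$ and $F(v)\lesssim F/(k+1)$. Moreover, $\beta(G)\le\frac12$.

**Proof.** The first request to $v$ is a fault for both algorithms. If FIFO faults on two successive requests to $v$, then LRU faults on the second, by (P2) and (P1). So each FIFO fault on $v$ is an LRU fault or follows a FIFO hit on $v$. This gives $F(v)\le L(v)+n(v)-F(v)$. Summing over $v$ gives $2F\le|I|+L$, and hence $\beta(G)\le\frac12$. The bound on $F(v)$ follows from (P2). ∎

With $k+1$ pages, the same tradeoff holds for every set of pages. Let $e(B)$ be the number of steps of $I$ that enter $B$.

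**Lemma 2.** Let $N=k+1$ and $R=F/(k+1)$. For every nonempty proper subset $B$ of the pages,

$$e(B)\gtrsim R\qquad\text{and}\qquad e(B)+L(B)\gtrsim2R .$$

**Proof.** We may assume that all pages are requested. Choose a page $q\notin B$ whose predecessor in FIFO's cyclic order is in $B$. Consider the subsequence from one FIFO fault on $q$ through the next. It contains a FIFO fault on every page, so it enters $B$ at least once.

Suppose that it enters $B$ only once. It then consists of a part outside $B$, a part inside $B$, and another part outside $B$. Its second to last FIFO fault is in $B$, so the third part has no FIFO fault except the final one. Thus, the first part requests all pages outside $B$, and the second part requests all pages in $B$. By (P1), LRU faults on the page of $B$ that is reached last in the second part.

Each such subsequence therefore contributes at least one to $e(B)$ and at least two to $e(B)+L(B)$. There are $\gtrsim R$ of them. ∎

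The next two lemmas bound $\alpha$ in terms of tours.

**Lemma 3.** Let $N=k+1$. If at most $\nu$ vertices of $G$ are not cut vertices, and every tour has length at least $\tau$, then $\alpha(G)\le(\nu-1)/\tau$.

**Proof.** Suppose that LRU faults on a previously requested page $p$. By (P1), the requests since the last request to $p$ form a walk through all the other vertices. So $p$ is not a cut vertex, and the two requests to $p$ are at least $\tau$ steps apart. Thus, $L\lesssim\nu|I|/\tau$.

If $I$ has $b$ phases, then also $L\lesssim\nu b$ and $F\ge b-1$. Hence, $L-F\lesssim(1-1/\nu)L\lesssim(\nu-1)|I|/\tau$. ∎

**Lemma 4.** Let $N=k+1$.

(a) If $G$ has a tour of length $\tau$ in which $\nu\ge2$ pages occur exactly once, then $\alpha(G)\ge\frac1\tau\left(\nu-\frac{k+1}{\nu-1}\right)$.

(b) If $G$ is a tree with $\ell$ leaves, then $\alpha(G)\ge\frac{\ell-2}{2k}-\frac2{k(k-1)}$.

**Proof.** Let $W$ be a tour as in (a). Consider $\langle P,W^n\rangle$, where $P$ visits all pages and leads to the start of $W$. LRU faults at least $\nu$ times in every copy of $W$ after the first.

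Call a pair of pages $(x,y)$ a *descent* if all occurrences of $y$ in $W$ precede all occurrences of $x$. After a FIFO fault on $x$, the next fault on $y$ must then be in a later copy of $W$. Suppose that the order of first requests in $P$ has a subsequence in which $d$ of the consecutive pairs are descents. By (P2), every pass through FIFO's cyclic order advances at least $d$ copies. Thus, $F\lesssim(k+1)n/d$, and

$$\alpha(G)\ge\frac{\nu-(k+1)/d}{\tau}.$$

For (a), let $P$ be the reversal of $W$. The $\nu$ pages that occur once give $d=\nu-1$.

For (b), let $s$ be a centroid, so that each component of $G-s$ has at most $\lceil k/2\rceil$ vertices. The $k$ vertices other than $s$ can then be listed so that consecutive ones lie in different components. Within each component, we list them by increasing distance from $s$. Every vertex is now adjacent to $s$ or to an earlier vertex, so some walk $P$ from $s$ makes its first requests in this order.

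An Euler tour from $s$ visits the components one at a time. Each of the $k-1$ consecutive pairs in the list is therefore a descent for this tour or for its reversal. Choosing the better direction gives $d\ge(k-1)/2$, with $\nu=\ell$ and $\tau=2k$. ∎

## 3 Tree Graphs

In this section, $N=k+1$. On a repeated Euler tour, LRU faults only on leaves. LRU can be spared most of these faults if the leaves are visited twice, at the price of a longer sequence.

**Lemma 5.** Let $T$ be a tree with $k+1$ vertices and $\ell$ leaves. Suppose that $j\ge0$ leaves can be deleted so that every nonleaf keeps degree at least two. Then

$$\beta(T)\ge\frac{k+1-\ell+j}{2(k+j)} .$$

**Proof.** Call the $\ell-j$ remaining leaves *anchors*, and take an Euler tour of the remaining tree. Every anchor occurs once, and every nonleaf occurs at least twice. Any two occurrences of a nonleaf split the tour into two arcs, each containing an anchor.

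For each deleted leaf, insert a detour to it at two such occurrences of its neighbor. The resulting tour $W$ has length $2(k-j)+4j=2(k+j)$.

Consider $W^n$. Between two successive requests to a page that is not an anchor, some anchor is not requested. So after the first copy, LRU faults at most $\ell-j$ times per copy. Every copy contains FIFO's cyclic order as a subsequence, so $F\ge(k+1)n$ by (P2). ∎

Let $\ell_1$ be the number of vertices of degree one in $G$, and let $G^-$ be obtained by deleting them. Let $\ell_2$ be the number of vertices of degree one in $G^-$. We prove the matching upper bound in slightly greater generality, for use in Section 4.

**Lemma 6.** Let $G$ have $k+1$ vertices. Assume that $G$ is a tree of diameter at least four, or that it consists of a tree with at least one edge and a cycle, sharing a single vertex $s$. Then

$$\beta(G)\le\rho:=\frac{k+1-\ell_2}{2(k+\ell_1-\ell_2)} .$$

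**Proof.** Since $\ell_1\ge1$ and $\ell_1+\ell_2\le k+1$, we have $\frac14\le\rho\le\frac12$.

For each edge $f$ of the tree, let $x_f$ be half the number of steps along $f$. For each cycle vertex $v\ne s$, let $x_v=e(\{v\})/2$. There are exactly $k$ variables, and twice their sum is at most $|I|$.

If $B$ is one side of a tree edge $f$, then $x_f\gtrsim e(B)$. Lemma 2 therefore gives one inequality for each variable.

1. If $f$ is the edge of a leaf $v$ of $G$, then
$$2\rho\,x_f+2\rho\,L(v)\gtrsim4\rho R .$$
2. Let $u$ be a leaf of $G^-$, let $f$ be its edge in $G^-$, and let $B_u$ consist of $u$ and the leaves of $G$ adjacent to it. Then
$$2\rho\,x_f+(1-2\rho)L(B_u)=(1-2\rho)\bigl(x_f+L(B_u)\bigr)+(4\rho-1)x_f\gtrsim R .$$
3. For every other tree edge $f$, we have $2\rho\,x_f\gtrsim2\rho R$.
4. For every cycle vertex $v\ne s$, we have $2\rho\,x_v+\rho L(v)\gtrsim2\rho R$.

Since $G^-$ is connected and has at least three vertices, distinct leaves of $G^-$ have distinct edges. The sets $B_u$ are disjoint from each other and from the cycle. In the sum of the inequalities, each variable thus has coefficient $2\rho$, and each $L(v)$ has coefficient at most one. We obtain

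$$\rho|I|+L\gtrsim\bigl(4\rho\ell_1+\ell_2+2\rho(k-\ell_1-\ell_2)\bigr)R=(k+1)R=F .$$

Hence, $F-L\lesssim\rho|I|$. ∎

**Theorem 1.** For every tree $T$ with $k+1$ vertices and diameter at least four,

$$\beta(T)=\frac{k+1-\ell_2}{2(k+\ell_1-\ell_2)}\qquad\text{and}\qquad\frac{\ell_1-2}{2k}-\frac2{k(k-1)}\le\alpha(T)\le\frac{\ell_1-1}{2k}.$$

**Proof.** Keep one leaf of $T$ next to each leaf of $T^-$, and apply Lemma 5 to the other $j=\ell_1-\ell_2$ leaves. The resulting bound matches Lemma 6. The bounds on $\alpha$ follow from Lemma 4(b) and from Lemma 3 with $\nu=\ell_1$ and $\tau=2k$. ∎

If $\ell_1\le(k+1)/2$, then $\beta\ge\frac{k+1-\ell_1}{2k}>\frac{\ell_1-1}{2k}\ge\alpha$, so LRU has the better performance. In general, with $\lambda_i=\ell_i/k$, the theorem gives

$$\beta-\alpha=\frac{(1-\lambda_1)(1-\lambda_2)-\lambda_1^2}{2(1+\lambda_1-\lambda_2)}+O\!\left(\frac1k\right).$$

The numerator is negative whenever $\lambda_1>(\sqrt5-1)/2$. Caterpillars, which have $\ell_2=2$, show that this constant cannot be lowered.

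As examples, take complete trees of growing height with $k=N-1$. The intervals of binary trees tend to $[-\frac14,\frac3{10}]$, favoring LRU. Those of ternary trees tend to $[-\frac13,\frac7{26}]$, favoring FIFO.

## 4 Connected Graphs

We now allow any $N>k$. Let $\omega(G)$ be the least number of steps in a walk that visits $k+1$ distinct vertices. A subtree with $k+1$ vertices can be covered by a walk that traverses two adjacent edges once and all other edges twice. Thus, $\omega(G)\le2k-2$.

The following lemma shows that this one parameter limits FIFO's advantage and guarantees one for LRU. Bounding fault rates through phase lengths is standard [1, 9], and the sequence we use generalizes the one for paths in [3, 5].

**Lemma 7.** For every $G$,

$$\alpha(G)\le\frac{k-1}{\omega(G)}\qquad\text{and}\qquad\beta(G)\ge\frac{k-1}{2\omega(G)} .$$

**Proof.** Write $\omega=\omega(G)$. Every $k$-phase except the last has length at least $\omega$. If there are $b$ phases, then $L\le kb$ and $F\ge b-1$, which gives the first bound.

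Let $v_0,\dots,v_\omega$ be a shortest walk visiting $k+1$ distinct vertices. By minimality, it visits exactly $k+1$ vertices, and $v_0$ and $v_\omega$ occur once each. Consider

$$\langle v_0,v_1,\dots,v_\omega,v_{\omega-1},\dots,v_1\rangle^n .$$

By (P2), FIFO faults at least $(k+1)n$ times. Two successive requests to a page other than $v_0$ and $v_\omega$ never have both $v_0$ and $v_\omega$ between them. So LRU faults at most twice in each copy after the first. Each copy has length $2\omega$. ∎

To realize the points of $\mathcal T$, we combine the four graphs at its corners. A *flower* has a center $s$, at which we attach

- $a$ leaves,
- $b$ paths with two vertices each,
- one path with $p\ge2$ vertices, and
- one cycle with $c\ge2$ vertices besides $s$.

Each path is attached by an edge from $s$ to one of its ends. We require $a+2b+p+c=k$, so that $N=k+1$.

**Lemma 8.** For a flower $G$,

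$$\alpha(G)=\frac{a+b+c}{2k-c}+O(k^{-1/2})\qquad\text{and}\qquad\beta(G)=\frac{k-b}{2(k+a)}+O(k^{-1}).$$

**Proof.** Lemma 6, with $\ell_1=a+b+1$ and $\ell_2=b+1$, gives $\beta\le\frac{k-b}{2(k+a)}$. Deleting a cycle edge at $s$ leaves a tree of diameter at least four, for which Theorem 1 gives $\beta\ge\frac{k-b-1}{2(k+a)}$.

There are $\nu=a+b+c+1$ vertices that are not cut vertices. Every tour traverses each of the $k-c$ bridges at least twice and takes at least $c+1$ steps on the cycle. Its length is thus at least $\tau=2k-c+1$. The tour that visits the branches one at a time has length $\tau$ and visits each of the $\nu$ vertices once.

The upper bound on $\alpha$ now follows from Lemma 3. The lower bound follows from Lemma 4(a) if $\nu>\sqrt k+1$, and from $\alpha\ge0$ otherwise. ∎

**Theorem 2.** For every $k\ge2$ and every connected access graph with $N>k$ vertices,

$$\frac14\le\beta\le\frac12\qquad\text{and}\qquad\frac12-\beta-\frac1{2k}-\frac2{k(k-1)}\le\alpha\le2\beta .$$

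Conversely, for every $(x,y)\in\mathcal T$ and every $k$, there is a connected graph with $k+1$ vertices whose pair $(\alpha,\beta)$ is within $O(k^{-1/2})$ of $(x,y)$.

**Proof.** Lemma 7 gives $\alpha\le2\beta$. Together with $\omega\le2k-2$, it also gives $\beta\ge\frac14$. Lemma 1 gives $\beta\le\frac12$.

Take any subtree with $k+1$ vertices, and let $\ell$ be its number of leaves. By Lemma 4(b) and Lemma 5 with $j=0$,

$$\alpha+\beta\ge\frac{\ell-2}{2k}-\frac2{k(k-1)}+\frac{k+1-\ell}{2k}=\frac12-\frac1{2k}-\frac2{k(k-1)} .$$

For the converse, we may assume that $k$ is large. Consider nonnegative weights $w_a,w_b,w_p,w_c$ with sum one, and define

$$X(w)=\frac{w_a+w_b/2+w_c}{2-w_c},\qquad Y(w)=\frac{1-w_b/2}{2(1+w_a)} .$$

Choose a flower in which $a,2b,p,c$ are within $O(1)$ of $w_ak,w_bk,w_pk,w_ck$. By Lemma 8, its pair is within $O(k^{-1/2})$ of $(X(w),Y(w))$.

The equation $Y(w)=y$ is linear after clearing the denominator, so its solutions form a convex set. It contains the following two solutions, where the weights not mentioned are zero:

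- $w_b=2-4y$ and $w_p=4y-1$, for which $X=\frac12-y$;
- $w_a=\frac1{2y}-1$ and $w_c=2-\frac1{2y}$, for which $X=2y$.

By continuity, some solution has $X(w)=x$. ∎

Paths have intervals of length $\frac12-\frac1{2k}$ [5]. By the theorem, no connected graph has an interval that is shorter by more than $O(k^{-2})$.

## 5 Large Graphs

With more than $k+1$ pages available, LRU can be made to fault on inner vertices of a tree as well. The next construction adapts the reversed sliding windows used for complete graphs and cycles in [5, 7]. It moves whole pieces of the graph instead of single pages.

**Lemma 9.** Suppose that $G$ contains pairwise disjoint vertex sets $Z,Q_1,\dots,Q_m$, each of size at most $q$, where $Z$ is connected and $\sum_i|Q_i|\ge k+3q$. Suppose that for each $i$, there is a closed walk $W_i$ of length at most $2|Q_i|$ that starts at a vertex $z_i\in Z$, visits all of $Q_i$, and stays in $Q_i$ until its last step. If $w$ is the total length of these walks, then

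$$\alpha(G)\ge\frac{k-14q}{w+14q}.$$

**Proof.** We may assume that $k>14q$. Number the *pieces* $Q_i$ so that $z_1,\dots,z_m$ occur in this cyclic order on a tour of $Z$ of length less than $2q$. To *visit* $Q_i$ is to walk within $Z$ to $z_i$ and then follow $W_i$. To *load* a piece is to visit the next piece on the infinite list $Q_1,\dots,Q_m,Q_1,\dots$.

The sequence first loads pieces of total size at least $k$. It continues in rounds, and round $t$ has two parts.

1. Load pieces until their total size is at least $3q$. Their union $U_t$ has fewer than $4q$ pages.
2. Take the longest run of most recently loaded pieces with total size at most $k-q$. Their union $A_t$ has more than $k-2q$ pages. Visit these pieces in the reverse of their loading order. We call this a *sweep*.

In each round, the walks $W_i$ take at most $8q+w$ steps. In each part, travel in $Z$ takes at most $q$ steps to reach the first piece, and at most $2q$ steps along the tour of $Z$. So a round has length at most $w+14q$.

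We show by induction that FIFO faults exactly once on each page of a piece being loaded, and never faults outside $Z$ during a sweep.

Between two loads of a piece, all other pieces are loaded. This causes more than $k$ faults, so the piece has left FIFO's cache before it is loaded again. No page faults twice during $W_i$, by (P2). Next, consider a page of $A_t$ during sweep $t$. All FIFO faults since it was loaded have been in $A_t\cup Z$, a set of at most $k$ pages. By (P2), the page is still in the cache. This completes the induction.

By Lemma 1, $F(Z)\lesssim qF/(k+1)\le F/2$. Thus, up to an additive constant, FIFO faults at most $8q$ times per round on average.

For LRU, consider a piece $Q$ in $A_{t+1}\setminus U_{t+1}$. It also lies in $A_t$. Between its visits in sweeps $t$ and $t+1$, the sequence visits the older pieces of $A_t$, the pieces of $U_{t+1}$, and the younger pieces of $A_t$. These pieces are distinct, since $|A_t|+|U_{t+1}|<k+3q$. They contain more than $(k-2q)-q+3q=k$ pages, so LRU faults on all of $Q$ in sweep $t+1$.

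LRU therefore faults at least $k-6q$ times in each round after the first. Subtracting FIFO's $8q$ faults gives the bound. ∎

**Lemma 10.** For every $G$, we have $\max\{\alpha(G),\beta(G)\}\ge\frac12-O(k/N+k^{-1/3})$.

**Proof.** Let $C=\lfloor\min\{N/k,\,k^{1/3}\}\rfloor$. We may assume that $C\ge100$. Let $q=\lceil8k/C\rceil$, and choose a rooted subtree $T$ of $G$ with $Ck$ vertices.

The vertices with more than $q$ descendants, counting themselves, form a subtree $H$ containing the root. The vertices of $H$ with no child in $H$ have disjoint sets of descendants. So $H$ has at most $Ck/q+1\le C^2$ leaves.

If $H$ has at least $k+1$ vertices, it has a subtree with $k+1$ vertices and at most $C^2$ leaves. Lemma 5 with $j=0$ then gives $\beta\ge\frac12-\frac{C^2}{2k}\ge\frac12-k^{-1/3}$.

Otherwise, the components of $T-H$ have at most $q$ vertices each, and at least $(C-1)k$ vertices in total. Cut an Euler tour of $H$ into at most $\lceil2k/q\rceil\le(C-1)/2$ segments with at most $q$ vertices each. For the vertex set $Z$ of some segment, the components attached to $Z$ have total size at least $2k\ge k+3q$.

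Select some of these components, with total size between $k+3q$ and $k+4q$. Lemma 9 applies with $w\le2k+8q$, and gives $\alpha\ge\frac12-O(1/C)$. ∎

Two families show that there is no further restriction. A *broom* is a path with vertices $1,2,\dots$ from left to right, together with additional leaves adjacent to vertex $1$. We call these leaves *bristles* and regard them as lying to the left of $1$.

**Lemma 11.** For a broom $G$ with $a$ bristles, $\alpha(G)\le\frac a{2k}$.

**Proof.** Suppose that LRU faults on the second of two successive requests to a bristle. The requests enclose a closed walk through at least $k+1$ vertices of a tree, so they are at least $2k$ steps apart. Thus, LRU faults $\lesssim a|I|/(2k)$ times on bristles.

Its number of faults on path pages exceeds its number of evictions of path pages by at most $k$. It therefore suffices to show that $F$ is at least the number of these evictions.

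After LRU evicts a path page $y$, its cache is connected, so it lies entirely on one side of $y$. If it lies to the left, then $y$ was the rightmost path page in the cache, and we speak of a *right* eviction. Otherwise, $y$ was the leftmost path page, and we speak of a *left* eviction.

Divide the evictions of path pages greedily into *runs*. A run is a maximal series of evictions of one type during which no page evicted in the run is requested again. Its *window* starts with the last request to its first evicted page before that eviction, and ends with its last eviction.

The window of a run with $m$ evictions contains requests to the $m$ evicted pages and to the $k$ other pages that LRU holds at its end. By (P3), FIFO faults at least $m$ times in the window after its first request. It remains to show that no window starts before the previous one ends.

Let a run end with the eviction of $y$ at time $t$, and let $y'$ be the next path page evicted. We show that $y'$ is requested at time $t$ or later, before it is evicted.

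If the two evictions have the same type, then by maximality, a page evicted in the run has been requested again. The walk must pass $y$ to reach that page. So $y'$ is $y$ or lies beyond $y$, and it was fetched after time $t$.

If the types differ, consider the page $z$ requested at time $t$. It lies outside the old cache, on the side opposite to $y$. If $z$ is a path page, then $y'$ is $z$ or lies beyond $z$, so it was fetched at time $t$ or later. If $z$ is a bristle, then $y'=1$, which is requested at time $t+1$. ∎

**Lemma 12.** Let $k$ be sufficiently large, $N\ge2k$, and $q=\lceil\sqrt k\rceil$. Let $G$ consist of a center $s$, at which we attach $m_1\ge1$ cycles with $q$ further vertices each, $m_2\ge1$ paths with $q$ vertices each, and enough single leaves to reach $N$ vertices. Put $c=m_1q$ and $D=(m_1+m_2)q$, and assume that $D<k$. Then

$$\alpha(G)=\frac k{2k-c}+O(k^{-1/2})\qquad\text{and}\qquad\beta(G)=\frac k{2(2k-D)}+O(k^{-1/2}).$$

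**Proof.** A walk through $k+1$ distinct vertices visits $s$. Suppose that it visits $c'\le c$ other cycle vertices. It then takes at least $c'-1$ steps on cycles and uses at least $k-c'$ bridges. All of these bridges are traversed at least twice, except for the at most $2q$ that separate the ends of the walk. Hence, $\omega(G)\ge2k-c-2q-1$, and Lemma 7 gives the upper bound on $\alpha$.

For the lower bound, apply Lemma 9 with $Z=\{s\}$. As pieces, take all the cycles without $s$, all the paths, and $k+3q-D$ single leaves. Then $w=2k-c+O(q)$.

For $\beta$, delete an edge at $s$ from every cycle and keep only $k-D$ single leaves. Lemma 5, with $j=k-D$, gives

$$\beta\ge\frac{k+1-m_1-m_2}{2(2k-D)} .$$

For the upper bound, let $S$ be the set of single leaves, and let $V$ consist of the $D$ vertices outside $S\cup\{s\}$. Every request to $S$, unless it ends the sequence, is followed by a request to $s$. By Lemma 1,

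$$\begin{aligned}|I|+2L&\gtrsim\sum_{v\in V}\bigl(n(v)+L(v)\bigr)+2\sum_{v\in S}\bigl(n(v)+L(v)\bigr)\\&\ge4F-2F(V)-4F(s)\;\gtrsim\;\frac{4k-2D}{k+1}\,F .\end{aligned}$$

Since $\rho=\frac{k+1}{4k-2D}\le\frac12$, we obtain $F\lesssim\rho|I|+L$, and so $\beta\le\rho$. ∎

**Theorem 3.** For every connected access graph with $N>k$ vertices, $(\alpha,\beta)$ is within $O(k/N+k^{-1/3})$ of $\mathcal T_\infty$. Conversely, for every $(x,y)\in\mathcal T_\infty$, every $k$, and every $N\ge2k$, there is a connected graph with $N$ vertices whose pair is within $O(k^{-1/2})$ of $(x,y)$.

**Proof.** By Theorem 2, the points $(\alpha,\frac12)$ and $(\max\{\alpha,\frac12\},\beta)$ both belong to $\mathcal T_\infty$. By Lemma 10, one of them is within the stated distance of $(\alpha,\beta)$.

For the converse, we may assume that $k$ is large. If $x\ge\frac12$, then

$$0\le2-\frac1x\le2-\frac1{2y}\le1 .$$

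So we can apply Lemma 12 with $c=(2-\frac1x)k+O(\sqrt k)$ and $D=(2-\frac1{2y})k+O(\sqrt k)$.

If $x<\frac12$, then $y=\frac12$. Take the broom with $N$ vertices and $a=\lfloor2xk\rfloor$ bristles. It contains a path with $k+1$ vertices, so $\beta=\frac12-O(1/k)$ by Lemmas 1 and 5. It also contains a tree with $k+1$ vertices and at least $a$ leaves, so $\alpha=x+O(1/k)$ by Lemmas 4(b) and 11. ∎

## 6 Deciding the Better Algorithm

Theorem 1 gives a simple formula for trees. For general graphs, comparing the two endpoints is hard, even when $N=k+1$.

**Lemma 13.** If $N=k+1$ and $G-s$ has $m$ components for some vertex $s$, then $\beta(G)\le\frac{k+1}{2(k+m)}$.

**Proof.** Every step entering a component $B$ of $G-s$ comes from $s$, so $n(s)\ge\sum_Be(B)$. By Lemma 2,

$$|I|+2L\ge\sum_{v\ne s}\bigl(e(\{v\})+L(v)\bigr)+\sum_B\bigl(e(B)+L(B)\bigr)\gtrsim2(k+m)R .$$

Multiplying by $\rho=\frac{k+1}{2(k+m)}\le\frac12$ gives $F\lesssim\rho|I|+L$. ∎

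**Theorem 4.** Given $k$ and a connected graph with $k+1$ vertices, it is NP-hard to decide whether FIFO has better performance than LRU. This holds even under the promise that $\alpha\ne\beta$.

**Proof.** Papadimitriou and Steiglitz [8] proved that it is NP-complete to decide whether a graph $H$ has a Hamiltonian cycle, even when a Hamiltonian path of $H$ is given. Let $H$ have $d+1$ vertices, where $d\ge3$, and let the given path start at $s$.

Form $G$ by identifying the vertex $s$ in ten copies of $H$, and attaching a path with $5d$ further vertices at $s$. Let $k=15d$. Then $G-s$ has eleven components, and $G$ has a spanning tree with eleven leaves. By Lemmas 5 and 13,

$$\frac12-\frac1{3d}\le\beta(G)\le\frac12-\frac5{15d+11}.$$

If $H$ is Hamiltonian, then $G$ has a tour of length $20d+10$ in which $10d+1$ vertices occur once. By Lemma 4(a),

$$\alpha(G)\ge\frac{10d-1}{20d+10}=\frac12-\frac3{10d+5}>\beta(G).$$

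If $H$ is not Hamiltonian, then every tour of $G$ takes at least $d+2$ steps in each copy of $H$, and at least $10d$ steps on the attached path. At most $10d+1$ vertices are not cut vertices. By Lemma 3,

$$\alpha(G)\le\frac{10d}{20d+20}=\frac12-\frac1{2d+2}<\beta(G).$$

Thus, FIFO has the better performance if $H$ is Hamiltonian, and LRU has the better performance otherwise. ∎

## 7 Concluding Remarks

The graphs analyzed in [5] turn out to supply three of the four extreme outcomes of relative interval analysis. No connected access graph makes FIFO's advantage more than twice LRU's, and none reduces LRU's advantage below one fault in four requests. No comparable guarantee holds for FIFO, whose advantage vanishes on paths. When $k$ and $N/k$ are both large, LRU can only have the better performance if its advantage is close to the maximum of one half.

We have not determined the limiting set for a fixed ratio $N/k>1$. It would be interesting to know whether it already equals $\mathcal T_\infty$ at some finite ratio. Our exact formula for trees relies on FIFO's fixed cyclic order, and we do not claim it for trees with more than $k+1$ vertices.
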